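# A Short Proof of a Corrected Transfer Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Dredze, Blitzer, Crammer and Pereira stated a bound on the target error of a binary classifier trained by empirical risk minimization on a related source task. The bound is false as printed, because its sampling term is too small. It becomes true when that term is doubled, and no smaller constant multiple suffices. We give a short, self-contained proof of the corrected bound for $m$ independent examples, hypothesis spaces of VC-dimension $1\le d\le 2m$, and feature distributions within a factor $\lambda$ of each other. The proof estimates the mean of one product from above and from below. It uses no concentration inequality other than Markov's.

## 1. Transfer from One Source Task

An assistant who has learned which letters one employer answers should be of some use to the next employer on the first day. How much use depends on whether the two receive similar letters, whether they treat them alike, and how long the first job lasted.

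Dredze et al. (2006) express this in their Theorem 1. It bounds the excess target error of a classifier trained on $m$ source examples by two terms that compare the tasks, plus the sampling term

$$
2\sqrt{\frac{d\log(2em/d)+\log(8/\delta)}{8m}}. \tag{1}
$$

Here $d$ is the VC-dimension and $\delta$ is the failure probability. They omit the proof and refer to the standard analysis of Anthony and Bartlett (1999).

We cannot prove that statement literally, because it fails even when the two tasks are identical. The 8 in the denominator was probably meant for the numerator, which is where the standard analysis puts it. We prove more than that reading requires: for $1\le d\le 2m$, the theorem holds with the denominator $8m$ replaced by $2m$ and every other term kept. No larger multiple of $m$ is a valid denominator.

The comparison of the two tasks is elementary, and we follow Ben-David et al. (2010, Theorem 1) for it. The difficulty lies in the sampling term, which is usually derived from a uniform convergence theorem. Our contribution is a direct argument for this term. It keeps the ghost sample and the counting lemma of Vapnik and Chervonenkis (1971), and replaces the remaining probabilistic estimates with two algebraic identities.

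Section 2 fixes notation, and Section 3 states the corrected theorem. Section 4 reviews the closest arguments and gives the proof. Section 5 contains the counterexamples, and Section 6 concludes.

## 2. Problem Setup

We keep the names Jarvis ($J$) and Merrick ($M$) for the source and target tasks. A fixed representation $\mathcal R:\mathcal X\to\mathcal Z$ gives each task $T\in\{J,M\}$ a distribution $\tilde{\mathcal D}_T$ on the feature space $\mathcal Z$ and a labeling function $\tilde f_T:\mathcal Z\to[0,1]$. The value $\tilde f_T(z)$ is the conditional probability of label 1. Only these induced objects enter the argument.

Let $\mathcal H$ be a class of measurable functions $\mathcal Z\to\{0,1\}$. Write $\mathrm E_T$ for expectation over $z\sim\tilde{\mathcal D}_T$, and put

$$
\epsilon_T(h)=\mathrm E_T\,|\tilde f_T-h|,
\qquad
\Delta=\min\Big\{\mathrm E_J|\tilde f_J-\tilde f_M|,\ \mathrm E_M|\tilde f_J-\tilde f_M|\Big\}.
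$$

Dredze et al. write $\epsilon_T^T$ for $\epsilon_T$ and $m_J$ for our $m$.

The sample $S=(s_1,\dots,s_m)$ consists of independent examples $s_i=(z_i,y_i)$ from Jarvis's task. The loss $\ell_h(z,y)$ is 1 if $h(z)\ne y$ and 0 otherwise, so $\mathrm E\,\ell_h(s_i)=\epsilon_J(h)$. The learner returns a hypothesis $\hat h\in\mathcal H$ minimizing $\sum_i\ell_h(s_i)$. Ties may be broken by any rule for which $\hat h(z)$ is measurable in $(S,z)$. Logarithms are natural.

## 3. Theoretical Analysis

The closeness assumption is due to Freund et al. (1997).

**Definition 1** *Two distributions are within $\lambda\ge1$ of each other if each gives every measurable set at most $\lambda$ times the probability that the other gives it.*

**Theorem 1** *Let $\mathcal H$ have VC-dimension $d$, where $1\le d\le2m$. Let $\tilde{\mathcal D}_J$ and $\tilde{\mathcal D}_M$ be within $\lambda$ of each other, and let $0<\delta<1$. With probability at least $1-\delta$,*

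$$
\epsilon_M(\hat h)\ \le\ \inf_{h\in\mathcal H}\epsilon_M(h)
+2\sqrt{\frac{d\log(2em/d)+\log(1/\delta)}{2m}}
+2\Delta+2(\lambda-1).
$$

The first, third and fourth terms are those of Dredze et al. They measure the best target error available in $\mathcal H$, the disagreement between the labeling functions, and the mismatch between the feature distributions.

The second term is less than twice (1), since it has $\log(1/\delta)$ in place of $\log(8/\delta)$. It is less than a quarter of the term obtained by moving the 8 to the numerator, so Theorem 1 also proves that reading of the original statement.

The condition $d\le2m$ is the usual range for the estimate $(2em/d)^d$ on the number of labelings of $2m$ points. Dredze et al. leave it unstated. Some such condition is needed, as $\log(2em/d)$ is negative when $d>2em$.

## 4. A Product Argument for Transfer

### 4.1. Related Work on Symmetrization

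The classical analysis first shows that a deviation from the true error is likely to be visible on an independent ghost sample. It then exchanges real and ghost examples at random and applies Hoeffding's inequality to each labeling (Vapnik & Chervonenkis, 1971; Anthony & Bartlett, 1999). The shortest variant we know introduces the ghost sample by Jensen's inequality and then bounds a sub-Gaussian exponential moment. Portier (2026) gives a recent version for relative deviations. Devroye (1982) and Catoni (2004) improve the constants by enlarging the ghost sample, which means counting labelings of more points.

Products of linear factors are familiar as the wealth of a gambler. Jang et al. (2023) use them for PAC-Bayes bounds. The closest work to ours is that of Wang and Mao (2024, Appendix E), who form such a product from loss differences on a randomly exchanged double sample and derive information-theoretic bounds.

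We borrow that form of product. We add a centered term for the comparison hypothesis, and we integrate out the ghost sample exactly. We have not found this combination in earlier work.

### 4.2. Learning the Source Task

**Lemma 1** *Suppose that $\mathcal H$ induces at most $N$ labelings on any $2m$ points. For every fixed $h^*\in\mathcal H$ and every $t>0$,*

$$
\Pr\big[\epsilon_J(\hat h)>\epsilon_J(h^*)+t\big]\le N e^{-mt^2/2}.
$$

*Proof.* Put $r=\epsilon_J(h^*)$. We may assume $t\le1-r$, since otherwise the event is empty. Draw an independent copy $(s_1',\dots,s_m')$ of $S$, and define

$$
F_h(s,s')=1+t\big(\ell_h(s')-\ell_h(s)+\ell_{h^*}(s)-r\big),
\qquad
W=\prod_{i=1}^mF_{\hat h}(s_i,s_i'),
$$

where $\hat h$ is trained on $S$ alone. The factors are nonnegative, because $t(1+r)\le1-r^2\le1$.

*The mean of $W$ is at most $N$.* Exchanging $s_i$ with $s_i'$ for the indices in any given set, and retraining, preserves the law of $W$. So we may replace $W$ by its average over all $2^m$ exchanges.

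Fix the $2m$ examples, and choose one hypothesis for each of their at most $N$ labelings. After any exchange, $W$ equals the product of the factors $F_h$ for one of the chosen hypotheses. It is therefore at most the sum of these products. For a fixed $h$, the average of the product over all exchanges is

$$
\prod_{i=1}^m\frac{F_h(s_i,s_i')+F_h(s_i',s_i)}2
=\prod_{i=1}^m\left(1+t\Big(\frac{\ell_{h^*}(s_i)+\ell_{h^*}(s_i')}2-r\Big)\right). \tag{2}
$$

The right side does not depend on $h$, and it has mean 1 by independence. Hence $\mathrm E\,W\le N$.

*A bad sample makes the conditional mean large.* Put $g_i=\ell_{\hat h}(s_i)-\ell_{h^*}(s_i)\in\{-1,0,1\}$. The $s_i'$ are independent of $S$ and of each other, so

$$
\mathrm E[W\mid S]=\prod_{i=1}^m\Big(1+t\big(\epsilon_J(\hat h)-r\big)-tg_i\Big). \tag{3}
$$

Suppose that $\epsilon_J(\hat h)>r+t$. Then the $i$th factor is at least $1+t^2-tg_i>0$. Since $\hat h$ minimizes the empirical risk, $\sum_ig_i\le0$. We can therefore pair each index having $g_i=1$ with its own index having $g_i=-1$.

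Each pair contributes at least $(1+t^2)^2-t^2=1+t^2+t^4$. Each unpaired index has $g_i\le0$ and contributes at least $1+t^2\ge(1+t^2+t^4)^{1/2}$. As $e^u\le1+u+u^2$ on $[0,1]$, we obtain

$$
\mathrm E[W\mid S]\ \ge\ (1+t^2+t^4)^{m/2}\ \ge\ e^{mt^2/2}.
$$

Markov's inequality applied to $\mathrm E[W\mid S]$ finishes the proof. ∎

### 4.3. Counting and Transfer

The two remaining lemmas are known, and we include their proofs for completeness. The first is due to Vapnik and Chervonenkis (1971), Sauer (1972) and Shelah (1972). We give the counting argument associated with Pajor (1985).

**Lemma 2** *A class of VC-dimension $d$ induces at most $(en/d)^d$ labelings on $n$ points, for $1\le d\le n$.*

*Proof.* We show by induction on $n$ that every $V\subseteq\{0,1\}^n$ shatters at least $|V|$ sets of coordinates. This is clear for $n=0$. For $n\geq1$, split $V$ by its last coordinate into $V_0,V_1\subseteq\{0,1\}^{n-1}$. A set shattered by either part is shattered by $V$. If both parts shatter it, then $V$ also shatters its union with $\{n\}$. So $V$ shatters at least $|V_0|+|V_1|$ sets.

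When $V$ is the set of labelings, shattered sets have size at most $d$. Thus

$$
|V|\le\sum_{k\le d}\binom nk\le\Big(\frac nd\Big)^d\Big(1+\frac dn\Big)^n\le\Big(\frac{en}d\Big)^d.\qquad∎
$$

The second is the comparison of Ben-David et al. (2010), written in terms of $\lambda$.

**Lemma 3** *If $\tilde{\mathcal D}_J$ and $\tilde{\mathcal D}_M$ are within $\lambda$ of each other, then $|\epsilon_M(h)-\epsilon_J(h)|\le\Delta+\lambda-1$ for every $h\in\mathcal H$.*

*Proof.* For measurable $v:\mathcal Z\to[0,1]$ we have $\mathrm E_Mv\le\lambda\mathrm E_Jv\le\mathrm E_Jv+\lambda-1$, and likewise with $J$ and $M$ interchanged. Taking $v=|\tilde f_M-h|$ gives

$$
|\epsilon_M(h)-\epsilon_J(h)|
\le|\mathrm E_Mv-\mathrm E_Jv|+|\mathrm E_Jv-\epsilon_J(h)|
\le\lambda-1+\mathrm E_J|\tilde f_J-\tilde f_M|.
$$

Interchanging $J$ and $M$ gives the same bound with $\mathrm E_M$ in the last term. ∎

*Proof of Theorem 1.* By Lemma 2 we may take $N=(2em/d)^d$. Put $t=\sqrt{2\log(N/\delta)/m}$, which is the second term of the theorem. Fix $h^*\in\mathcal H$. By Lemma 1, with probability at least $1-\delta$ we have $\epsilon_J(\hat h)\le\epsilon_J(h^*)+t$. Applying Lemma 3 to $\hat h$ and to $h^*$ turns this into

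$$
\epsilon_M(\hat h)\le\epsilon_M(h^*)+t+2\Delta+2(\lambda-1).
$$

Take $h^*$ to minimize $\epsilon_M$. If no minimizer exists, take a sequence along which $\epsilon_M$ decreases to its infimum. The events on which the last display fails then increase, so their union has probability at most $\delta$. ∎

### 4.4. Discussion

Identity (2) does the work usually assigned to Hoeffding's inequality or a sub-Gaussian moment bound. Averaging over exchanges cancels the loss of $h$ outright. Identity (3) does the work of the symmetrization inequality. The product is linear in each ghost loss, so introducing the ghost sample costs nothing. The same product also accounts for $h^*$, so there is no second deviation event and no splitting of $\delta$.

The choice of the term $\ell_{h^*}(s)-r$ matters. With the more obvious $\ell_{h^*}(s)-\ell_{h^*}(s')$, a factor could be as small as $1-2t$, and the proof would cover only $t\le1/2$. Centering at $r$ keeps the factors nonnegative for every $t$ at which there is something to prove.

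## 5. The Sampling Constant

Write $B=d\log(2em/d)+\log(8/\delta)$. The printed term (1) is $\sqrt{cB/m}$ with $c=1/2$, while Theorem 1 shows that $c=2$ is valid. The standard example of a biased coin rules out every smaller value.

**Proposition 1** *For every $0<c<2$ there are two identical tasks, a class with $d=1$, and values of $m$ and $\delta$ such that*

$$
\Pr\Big[\epsilon_M(\hat h)>\min_h\epsilon_M(h)+\sqrt{cB/m}\Big]>\delta.
$$

*Proof.* Let $\mathcal H$ consist of the two constant functions. Give both tasks the same feature distribution and the labeling function $\tilde f\equiv(1+\gamma)/2$, where $0<\gamma<1$. Then $\lambda=1$ and $\Delta=0$, and the constant 0 has excess error $\gamma$.

Let $m$ be odd. The learner returns 0 whenever exactly $(m-1)/2$ labels are 1. A central binomial coefficient is at least $2^m/(m+1)$, so this happens with probability at least

$$
p_m=\frac{(1-\gamma)(1-\gamma^2)^{(m-1)/2}}{m+1}.
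$$

Take $\delta=p_m/2$. As $m\to\infty$,

$$
\frac{cB}m\ \longrightarrow\ -\frac c2\log(1-\gamma^2).
$$

Since $c<2$, this limit is less than $\gamma^2$ for sufficiently small $\gamma$. For such a $\gamma$ and all large odd $m$, we have $\sqrt{cB/m}<\gamma$. ∎

For a numerical instance, take $\gamma=1/2$, $m=101$ and $\delta=10^{-9}$. The excess error is $0.5$ with probability greater than $2.7\times10^{-9}$. Yet (1) is less than $0.38$, and it is less than $0.46$ if the logarithms are read in base 2.

The printed bound also fails at ordinary confidence levels. Let both tasks have the uniform distribution on $[0,1]$ and $\tilde f\equiv0.01$. Let $\mathcal H$ contain the zero function and every function that equals 1 except on at most $m$ points. This class has $d=m+1$.

With probability $1-0.99^m$, the sample points are distinct and some label is 1. A function of the second kind then fits the sample perfectly, while the zero function does not. Every empirical risk minimizer therefore has excess error $0.98$. For fixed $\delta$, however, (1) tends to $\sqrt{\log(2e)/2}<0.93$ as $m\to\infty$. So the printed bound fails here with probability tending to one.

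## 6. Conclusions and Future Work

For $1\le d\le2m$, the transfer bound of Dredze et al. holds once its sampling term is doubled. The proof consists of two estimates on one product, together with the standard counting and comparison lemmas. The trade-off that they identify, between keeping predictive information and making the tasks alike, is unaffected by the correction.

Our optimality claim concerns only the constant multiplying (1). Bounds of a different form can be smaller, and chaining removes the factor $\log(2em/d)$ at the price of a longer proof (Talagrand, 1994). It would be interesting to know whether a product argument of comparable length can remove that factor too.
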